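# A Square-Root Law for Circuit Simulation by Repeatedly Firing Spiking Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

The VC-dimension of a feedforward network of spiking neurons can be quadratic in its number of connections. We ask whether this capacity can be used to compute prescribed functions. For noise-free neurons with rectangular pulses that may fire repeatedly, without a refractory period, we show that it can. One fixed feedforward network with $O(n+\sqrt{s\log s})$ edges computes every function that has a Boolean circuit with $n$ inputs and size $s$. Only its delays depend on the circuit. For $2n\le s\le 2^n/n$ this size is optimal up to a constant factor, even if architecture, weights and thresholds may depend on the function.

The network needs delays with $O(\sqrt{s\log s})$ binary digits, and its neurons fire exponentially often. We also determine the optimal trade-off between the number and the precision of the programmable delays. Polynomial time resolution already gives a universal network of linear size. For neurons with arbitrarily low firing rates we prove the square-root bound for circuits of depth $O(\sqrt{s/\log s})$. Finally, when time and precision are unrestricted, networks of polynomial size compute exactly PSPACE/poly.

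## 1 Introduction and Definitions

Transmission delays give a network of spiking neurons a kind of parameter that conventional neural nets lack. Maass and Schmitt (1999) measured its effect by the VC-dimension. They constructed feedforward networks with $l$ edges and fixed weights whose VC-dimension is $\Omega(l^2)$, and they proved a matching upper bound. Thus $l$ delays can hold about $l^2$ usable bits.

Their network uses these bits as a table, and each input retrieves one entry. This leaves open how much computation the delays can replace. About $l^2$ bits suffice to describe a circuit with $l^2/\log l$ gates, but the output of that circuit may depend on all of its gates and all of its wiring. Can a network with only $l$ edges, and without feedback, evaluate it?

We show in this article that it can, for every circuit, provided that neurons may fire more than once. The quadratic VC-dimension is then, up to a constant factor, the exact rate of exchange between the description length of a circuit and the number of edges needed to simulate it in the worst case.

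### 1.1 The Model

A *network of spiking neurons* (SNN) is a finite directed acyclic graph. Parallel edges, that is, several synapses between two neurons, are allowed. The sources are the input neurons $a_1,\dots,a_n$ and a reference neuron $a_0$, which fires once, at time 0. Each edge $e$ has a weight $w_e\in\mathbb R$ and a delay $d_e\ge0$. Every other neuron $v$ has at least one incoming edge and a threshold $\theta_v>0$. One neuron is designated as the output.

A spike that crosses $e$ causes a rectangular pulse of height $w_e$ and width 1. If $F_u$ is the set of firing times of $u$, the potential of $v$ is

$$P_v(t)=\sum_{e=(u,v)} w_e\cdot\bigl|\{\tau\in F_u:\ \tau+d_e\le t<\tau+d_e+1\}\bigr| .$$

The neuron $v$ fires at the left endpoint of each maximal interval on which $P_v\ge\theta_v$. We call $F_v$ its *train*.

These are the pulses used in (Maass and Schmitt, 1999). That article assigns at most one firing time to each neuron, whereas we count every upward crossing of the threshold. Our constructions depend on this difference. There is no noise and no refractory period. In Section 4 we consider networks that fire so slowly that refractory effects play no role.

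### 1.2 Coding and Programmable Delays

Unless stated otherwise we use *binary coding*. Neuron $a_i$ fires once at time 0 if $x_i=1$ and is silent if $x_i=0$. The output is 1 if and only if the output neuron ever fires. In *analog coding* of the inputs, $a_i$ fires once at a real time $x_i$.

An SNN has *resolution* $R$ if all its delays belong to $\{0,1/R,2/R,\dots,1\}$. It is *universal* for a class of functions if each function in the class is obtained by setting certain designated delays, which we call *programmable*. All other parameters stay fixed.

Boolean circuits have arbitrary gates of fan-in at most two and unbounded fan-out. The *size* of a circuit is its number of nodes, including the inputs. Logarithms are to base 2.

### 1.3 Results and Earlier Work

In Section 2 we construct an SNN with $O(n+\sqrt{s\log s})$ edges and resolution $2^{O(\sqrt{s\log s})}$ that is universal for circuits of size $s$. More generally, $O(n+(s\log s)/b)$ edges suffice when each programmable delay carries $O(b)$ bits, for $1\le b\le\sqrt{s\log s}$. For comparison, universal Boolean circuits have size $\Theta(s\log s)$ (Valiant, 1976). The circuit simulations of (Maass, 1996) use at least one neuron per gate. The fixed-size networks in that article that simulate Turing machines are recurrent.

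Square-root savings are known for storing tables in neural nets (Koiran and Sontag, 1997; Vardi *et al.*, 2022). The new step here is a way to share *computation*: a feedforward SNN can make $q$ successive calls to a subroutine of size $c$ with $O(q+c)$ edges instead of $O(qc)$. We combine this with a word-parallel version of Valiant's construction.

The quantity $\sqrt{s\log s}$ also bounds the *space* needed to evaluate a circuit (Shalunov, 2025), a result that builds on (Williams, 2025) and (Cook and Mertz, 2024). We share with this work the idea of grouping a computation into operations on long words. A space-bounded algorithm can recompute words, so it is enough there that the graph of operations is shallow. We need the whole graph to be small and independent of the circuit.

In Section 3 we prove that the VC-dimension of an SNN with $l$ edges remains $O(l^2)$ under repeated firing. The same count shows that the size of our network is optimal for $2n\le s\le 2^n/n$.

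In Section 4 we turn to arbitrarily low firing rates, allowing exponentially long computations. We obtain universal networks with $O(n+\sqrt{s\log s}+D\log s)$ edges for circuits of depth $D$, also for more general pulse shapes. We then show that SNNs of polynomial size compute exactly PSPACE/poly. Producing truth tables and eliminating quantifiers by shifts is a classical technique, known from vector machines (Pratt and Stockmeyer, 1976) and from circuits over sets of numbers (McKenzie and Wagner, 2007). Lemmas 2.7 and 4.2 adapt it to spike trains.

For neurons with subtractive reset, Dold and Petersen (2026) replace repeated firing by single firing at a cost linear in the number of spikes per neuron. In our model a cost polynomial in the network size alone is impossible, unless PSPACE $\subseteq$ P/poly.

Section 5 lists some open problems.

## 2 A Universal Network of Square-Root Size

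**Theorem 2.1** *Let $s\ge\max(n,2)$, and let $b$ be an integer with $1\le b\le\sqrt{s\log s}$. There is an SNN with*

$$O\Bigl(n+\frac{s\log s}{b}\Bigr)$$

*edges and resolution $2^{O(b)}s\log s$ that is universal for the circuits with $n$ inputs and size at most $s$. It has weights $\pm1$, thresholds 1 and 2, and fan-in at most 4. It has $O((s\log s)/b)$ programmable delays, each ranging over $2^{O(b)}$ values. Their values can be computed from the circuit in time polynomial in $s$.*

**Corollary 2.2**

a) *For circuits of size $s$ there is a universal SNN with $O(n+\sqrt{s\log s})$ edges.*

b) *For circuits of size $s$ there is a universal SNN with $O(s)$ edges and resolution polynomial in $s$.*

c) *Fix $c>0$ and let $k\ge\max(n,2)$. One SNN with $O(n+\sqrt k\log k)$ edges is universal for all threshold circuits with $n$ inputs, at most $k$ edges and integer weights of absolute value at most $k^c$, whatever their wiring and depth.*

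**Proof.** For a) take $b=\lfloor\sqrt{s\log s}\rfloor$, and for b) take $b=\lfloor\log s\rfloor$. In c), a gate of fan-in $\Delta$ can be replaced by $O(\Delta\log k)$ Boolean gates. Now apply a) with $s=O(k\log k)$. □

We derive Theorem 2.1 from two statements about straight-line programs. Identify words of $h$ bits with the numbers $0,\dots,2^h-1$. Let $\Phi$ map four such words to one. A *$\Phi$-program* is a sequence of registers $y_1,\dots,y_q$ of two kinds.

- An *input register* has the value $\sum_{r<p}x_{i_r}2^r$, where $0\le p\le h$. Each input variable occurs at most once in all these sums together.
- An *instruction* has the form $y_i=\Phi(\gamma_i,y_{j_1},y_{j_2},y_{j_3})$, where $j_1,j_2,j_3<i$ and $\gamma_i$ is a constant. We call $\gamma_i$ its *control word*.

The program outputs 1 if and only if $y_q\ne0$.

**Theorem 2.3** *Suppose that $\Phi$ has a circuit of size $c$. Every $\Phi$-program with $n$ inputs and $q$ registers is simulated by an SNN with $O(n+q+c)$ edges and resolution $O(q2^{5h})$. The SNN has weights $\pm1$, thresholds 1 and 2, and fan-in at most 4. Each control word determines one delay, and nothing else depends on the control words.*

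**Theorem 2.4** *For $n,s,b$ as in Theorem 2.1 there are a function $\Phi$, with word length $O(b)$ and a circuit of size $O(b)$, and a $\Phi$-program with $O((s\log s)/b)$ registers that has the following property. For every circuit with $n$ inputs and size at most $s$, one can find in polynomial time control words with which the program computes the function of that circuit.*

Theorem 2.1 follows by applying Theorem 2.3 to this program, since $b\le(s\log s)/b$.

### 2.1 Operations on Spike Trains

It is convenient to work first with pulses that never end. We call such a network *integrating*. For a finite set $A$ put $N_A(t)=|\{\tau\in A:\tau\le t\}|$. In an integrating network, an edge of weight $w$ and delay $d$ from a neuron with train $A$ contributes $wN_{A+d}(t)$ to the potential. The next lemma takes us back to pulses of width 1.

**Lemma 2.5** *Let $T\ge0$ be an integer. Consider an integrating network with binary coded inputs whose delays are multiples of $1/2$ and at most $T+1$, and let $v$ be one of its neurons. By adding one neuron with four edges and rescaling time, one obtains an SNN of resolution $2(T+1)$ that outputs 1 if and only if $v$ fires at time $T$ in the integrating network.*

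**Proof.** Give all pulses the width $T+1$. No pulse ends before time $T+1$, so the behavior before that time is unchanged. All firing times, including later ones, are multiples of $1/2$.

Add an output neuron with threshold 2. It receives from $v$ two edges with (weight, delay) equal to $(1,0)$ and $(-1,\frac12)$. It receives from $a_0$ the edges $(1,T)$ and $(-1,T+\frac12)$.

At any time $t$, the first pair contributes at most the number of spikes of $v$ in $(t-\frac12,t]$, which is at most 1. The second pair contributes 1 on $[T,T+\frac12)$ and at most 0 elsewhere. On this interval the first pair contributes 1 exactly if $v$ fires at time $T$. Finally, divide all times by $T+1$. □

We call a finite set of nonnegative integers *available* if it is the train of a neuron already constructed, or such a train shifted by a nonnegative integer. Shifts cost nothing, because they are absorbed in the delays of the edges that use the set.

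**Lemma 2.6** *Let $A,B,C$ be available in an integrating network. Each of the following trains is produced by one further neuron with at most four edges, weights $\pm1$, and threshold 1 or 2.*

a) *$A\cup B$, $A\cap B$ and $A\setminus B$.*

b) *$\mathrm{pass}(C;A,B)=\{t\in C:N_A(t)-N_B(t)=1\}$, provided that $N_A-N_B$ takes only the values 0 and 1. We omit $B$ when it is empty.*

c) *The singleton $\mathrm{select}(C;A)$ consisting of the $(|A|+1)$-th smallest element of $C$, provided that $|A|<|C|$ and that all elements of $A$ precede all elements of $C$.*

**Proof.** Two parallel edges $(w,0)$ and $(-w,\frac12)$ contribute $w$ on $[\tau,\tau+\frac12)$ for each spike $\tau$, and 0 at all other times. Call this a *short connection* of weight $w$.

a) Use short connections from $A$ and $B$. For the union take weights $1,1$ and threshold 1. For the intersection take weights $1,1$ and threshold 2. For the difference take weights $1,-1$ and threshold 1.

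b) Use single edges of weights 1 and $-1$ from $A$ and $B$, a short connection of weight 1 from $C$, and threshold 2.

c) Use the potential $N_C-N_A$ and threshold 1. The potential is at most 0 until $C$ begins. From then on it equals $N_C-|A|$ and does not decrease. □

**Lemma 2.7** *Let $U=\{0,\dots,2^m-1\}$, and let $\Psi$ be a circuit of size $c$ that reads the $m$ binary digits of a number $t\in U$. Starting from $\{0\}$, shifts and $O(c)$ operations of type* a) *produce all the sets*

$$C_r=\{t\in U:2^r\text{ divides }t\}\qquad(0\le r\le m)$$

*and the set $\{t\in U:\Psi(t)=1\}$. This remains true if $\Psi$ has a further input that tells whether $t$ belongs to a given available set $A\subseteq U$.*

**Proof.** We have $C_m=\{0\}$, $C_r=C_{r+1}\cup(C_{r+1}+2^r)$ and $C_0=U$.

Let $Y_r$ be the set of $t\in U$ whose digit of weight $2^r$ is 0. Then $Y_m=U$, and we claim that for $r<m$

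$$Y_r=U\cap\bigl(Y_{r+1}\,\triangle\,(Y_{r+1}+2^r)\bigr),$$

where $\triangle$ is the symmetric difference. Every $t<2^r$ belongs to both sides. For $t\ge2^r$, subtracting $2^r$ changes digit $r+1$ exactly if digit $r$ of $t$ is 0. This proves the claim.

Thus $O(m)$ operations give, for each input of $\Psi$, the set of those $t\in U$ at which it is 1. The corresponding set for a gate is obtained from the sets of its predecessors by $O(1)$ unions, intersections and complements in $U$. Since $m\le c$, the bound follows. □

### 2.2 Calling a Subroutine at Constant Cost

The network will generate the complete table of $\Phi$ once, as a spike train. A register is represented by a *number* of spikes. An instruction turns the numbers that represent its arguments into a point in *time*. At that time it opens a window on a delayed copy of the table, and the number of spikes that pass is the result.

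**Proof of Theorem 2.3.** We construct an integrating network. Put $K=2^h$, $m=5h$ and $M=K^5$. Write $t\in\{0,\dots,M-1\}$ in base $K$ as

$$t=\gamma K^4+u_1K^3+u_2K^2+u_3K+z .$$

The condition $z<\Phi(\gamma,u_1,u_2,u_3)$ has a circuit of size $O(c+h)=O(c)$. By Lemma 2.7, $O(c)$ edges produce the trains $C_r$ and the train $W$ of all $t$ that satisfy this condition.

For $i=1,\dots,q$ we now produce a train $R_i$ with

$$R_i\subseteq[iM,(i+1)M)\qquad\text{and}\qquad|R_i|=y_i. \tag{1}$$

*Input registers.* For $r<h$ let $D_r=C_{m-r}+2^{m-r-1}$. This is the set of odd multiples of $2^{m-r-1}$ below $M$. These sets are pairwise disjoint, and $|D_r|=2^r$. The train $\mathrm{pass}(D_r+iM;F_{a_j})$ equals $D_r+iM$ if $x_j=1$ and is empty otherwise. The union of these trains over the digits of the register satisfies (1). A register without digits gets the train $\{0\}\setminus\{0\}$. All input registers together need $O(n+q)$ edges.

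*Instructions.* Let $y_i=\Phi(\gamma_i,y_{j_1},y_{j_2},y_{j_3})$. Take a neuron of threshold 1 with a single edge from $a_0$, of weight 1 and delay

$$\tau_0=iM+\gamma_iK^4 .$$

Its train is $\{\tau_0\}$. This is the only place where $\gamma_i$ is used. For $\nu=1,2,3$ form

$$G_\nu=\mathrm{pass}\bigl(C_{(4-\nu)h}+iM;\{\tau_{\nu-1}\}\bigr),\qquad \{\tau_\nu\}=\mathrm{select}(G_\nu;R_{j_\nu}).$$

Inductively, $\tau_{\nu-1}$ is a multiple of $K^{5-\nu}$ in $[iM,(i+1)M)$. Hence $G_\nu$ is an arithmetic progression with first term $\tau_{\nu-1}$, difference $K^{4-\nu}$ and at least $K$ terms. By (1), $R_{j_\nu}$ has $y_{j_\nu}<K$ elements, all smaller than $iM$. So Lemma 2.6 c) applies, and

$$\tau_\nu=\tau_{\nu-1}+y_{j_\nu}K^{4-\nu}.$$

Therefore $\tau_3-iM$ has the digits $\gamma_i,y_{j_1},y_{j_2},y_{j_3},0$ in base $K$. Put

$$R_i=\mathrm{pass}\bigl(W+iM;\{\tau_3\},\{\tau_3\}+K\bigr).$$

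By the definition of $W$,

$$R_i=\{\tau_3+z:0\le z<\Phi(\gamma_i,y_{j_1},y_{j_2},y_{j_3})\}.$$

This proves (1). The instruction has used eight neurons.

*Output.* Attach to $R_q$ a neuron of threshold 1 by a single edge of weight 1 and delay 0. Its train $A$ is $\{\min R_q\}$ if $y_q\neq0$, and is empty otherwise. With $T=(q+1)M$, the neuron for $\mathrm{pass}(\{T\};A)$ fires at time $T$ exactly if $y_q\ne0$. All delays are multiples of $1/2$ and at most $T+1$. Lemma 2.5 completes the proof. □

### 2.3 A Universal Program

We first put circuits into a normal form. Append a node that copies the output. The circuit then has at most $2s+1$ wires. By inserting at most one copy node per wire we make every fan-out at most two. There are now at most $3s+2\le4s$ nodes.

Let $S$ be the least power of two with $S\ge4s$. After adding isolated nodes, we can number the nodes $1,\dots,S$ so that all wires lead forward, node $j$ is the input $x_j$ for $j\le n$, and node $S$ is the output.

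An *interval of level $k$* is a set $\{i2^k+1,\dots,(i+1)2^k\}$ of nodes. The following lemma is the edge-coloring argument behind the universal graphs of (Valiant, 1976).

**Lemma 2.8** *One can assign to each wire $e$ numbers $\lambda_k(e)\in\{0,\dots,2^{k+1}-1\}$, for $0\le k\le\log S$, such that*

a) *$\lambda_k(e)\in\{\lambda_{k-1}(e),\,\lambda_{k-1}(e)+2^k\}$ for $k\ge1$;*

b) *two wires have different values of $\lambda_k$ if they start in the same interval of level $k$, and also if they end in the same interval of level $k$.*

*The numbers can be found in polynomial time.*

**Proof.** Put $\lambda_{-1}=0$, and suppose that $\lambda_{k-1}$ is defined. For each of its values $p$ form a bipartite multigraph on two copies of the set of intervals of level $k$. Each wire with $\lambda_{k-1}(e)=p$ joins the interval where it starts, in the first copy, to the interval where it ends, in the second.

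All degrees are at most two. For $k=0$ this is the bound on fan-in and fan-out. For $k\ge1$ each half of an interval contributes at most one wire, by b). So the multigraph consists of paths and even cycles. Color its edges properly with colors $\chi(e)\in\{0,1\}$, and put $\lambda_k(e)=\lambda_{k-1}(e)+2^k\chi(e)$. □

**Proof of Theorem 2.4.** We first describe a fixed procedure on bit vectors, then choose its control bits, and finally group its steps into instructions.

*The procedure.* For two or three vectors of equal length, let $\mathrm{sel}$ produce a vector whose $p$-th entry is the $p$-th entry of one of them. The choice is made by two control bits, separately for each $p$ and for each occurrence of $\mathrm{sel}$.

For an interval $I$ with $\mu$ nodes, the procedure $\mathrm{EVAL}(I)$ maps a vector $\mathrm{in}_I\in\{0,1\}^{2\mu}$ to a vector $\mathrm{out}_I\in\{0,1\}^{2\mu}$. If $I=\{j\}$, both entries of $\mathrm{out}_I$ are $g_j(\mathrm{in}_I[0],\mathrm{in}_I[1],x_j)$. Here $g_j$ is specified by eight control bits, and $x_j=0$ for $j>n$.

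Otherwise let $I_0,I_1$ be the first and second half of $I$. Write $\mathrm{in}_I=(u,u')$ with $u,u'\in\{0,1\}^\mu$, and execute

$$\begin{aligned}
&\mathrm{in}_{I_0}:=\mathrm{sel}(u,u'), &&\text{then run }\mathrm{EVAL}(I_0),\\
&\mathrm{in}_{I_1}:=\mathrm{sel}(u,u',\mathrm{out}_{I_0}), &&\text{then run }\mathrm{EVAL}(I_1),\\
&\mathrm{out}_I:=\bigl(\mathrm{sel}(\mathrm{out}_{I_0},\mathrm{out}_{I_1}),\ \mathrm{sel}(\mathrm{out}_{I_0},\mathrm{out}_{I_1})\bigr).
\end{aligned}\tag{2}$$

We start with $I=\{1,\dots,S\}$ and $\mathrm{in}_I=0$.

*The control bits.* Given a circuit in normal form, we choose them so that for every interval $I$ of level $k$:

(i) $\mathrm{in}_I[\lambda_k(e)]$ is the value on $e$, for each wire $e$ that starts before $I$ and ends in $I$;

(ii) $\mathrm{out}_I[\lambda_k(e)]$ is the value on $e$, for each wire $e$ that starts in $I$.

We argue in the order of execution. For the whole interval, (i) is vacuous. For $I=\{j\}$, (i) places the arguments of node $j$ in known entries of $\mathrm{in}_I$. Hence $g_j$ can be chosen to compute the value of node $j$, which gives (ii).

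Now consider (2). A wire that enters $I_0$ starts before $I$. By (i) and Lemma 2.8 a), its value is in position $\lambda_{k-1}(e)$ of $u$ or of $u'$. A wire that enters $I_1$ either starts before $I$, and the same applies, or it starts in $I_0$, and its value is $\mathrm{out}_{I_0}[\lambda_{k-1}(e)]$. A wire that starts in $I$ has its value in position $\lambda_{k-1}(e)$ of $\mathrm{out}_{I_0}$ or $\mathrm{out}_{I_1}$. This value is required in the same position of one of the two halves of $\mathrm{out}_I$.

In each case $\mathrm{sel}$ can supply the required value. By Lemma 2.8 b), no entry is required for two different wires. The choices do not depend on the input. Thus the procedure computes the value of every node, in particular that of node $S$.

*The instructions.* Increasing $b$ by at most a constant factor, we may assume that it is a power of two with $4\le b\le S$. Let $\mu_0$ be the largest power of two with $\mu_0\le b/\log b$. Then $2\mu_0\le b$. A vector of at most $b$ bits is kept in one register. A longer vector is cut into consecutive pieces of $b$ bits. We use the following operations.

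1. All of $\mathrm{EVAL}(I)$ for an interval with $\mu_0$ nodes. The arguments are $\mathrm{in}_I$ and an input register holding the $x_j$ with $j\in I$, $j\le n$. Circuit size and number of control bits are $O(\mu_0\log(2\mu_0))=O(b)$. We include a variant that returns only the value of the last node of $I$.
2. For each power of two $\mu$ with $\mu_0<\mu\le b/2$, the three assignments in (2) for an interval with $\mu$ nodes. All vectors involved fit into single registers. Each of these operations has size $O(\mu)$.
3. The operation $\mathrm{sel}$ on three words of $b$ bits, of size $O(b)$. For $\mu\ge b$ the assignments in (2) consist of $4\mu/b$ applications of it.

The sizes in item 2 form a geometric series, so all operations together have size $O(b)$. Let $\Phi$ evaluate all of them and return the result of one. Its control word holds the control bits, together with one bit per operation to mark the result that is wanted. Then $\Phi$ has size $O(b)$, and a word length $h=O(b)$ suffices. Zero vectors and unused arguments are supplied by an input register without digits. The last instruction applies the variant in item 1 to the last interval with $\mu_0$ nodes.

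The input registers and the instructions of types 1 and 2 number $O(S/\mu_0)=O((S\log b)/b)$. Each level contributes at most $4S/b$ instructions of type 3. Hence there are $O((S\log S)/b)=O((s\log s)/b)$ registers. Only the control words depend on the circuit. □

## 3 VC-Dimension and Lower Bounds for the Size

The next result shows that Theorem 2.1 is optimal up to constant factors.

**Theorem 3.1** *Let $2n\le s\le2^n/n$, with $s$ sufficiently large.*

a) *Some function with a circuit of $n$ inputs and size at most $s$ requires $\Omega(n+\sqrt{s\log s})$ edges in every SNN that computes it. Architecture, weights, thresholds and delays may be arbitrary.*

b) *Suppose that an SNN is universal for these circuits and that each programmable delay ranges over at most $2^b$ values. Then it has $\Omega((s\log s)/b)$ programmable delays and $\Omega(n+(s\log s)/b)$ edges.*

For the proof we extend the upper bound of (Maass and Schmitt, 1999) to repeated firing. Like that bound, which rests on (Goldberg and Jerrum, 1995), ours counts sign patterns. An edge may now carry exponentially many overlapping pulses, so we treat the delays first and then the neurons one at a time.

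**Theorem 3.2** *Consider an architecture with $l\ge1$ edges in which all weights, thresholds and delays are variable. On any $m$ inputs, binary or analog coded, it induces at most $(m2^l)^{O(l)}$ dichotomies. In particular, its VC-dimension is $O(l^2)$.*

**Proof.** We use the fact that $H$ affine functions on $\mathbb R^k$ have at most $(2H+1)^k$ sign vectors in $\{-,0,+\}^H$. It follows by induction, since the maximal number $f(H,k)$ of sign vectors satisfies $f(H,k)\le f(H-1,k)+2f(H-1,k-1)$.

Discard the sources that have no edges. At most $l$ sources remain. For a fixed input, a *candidate* is a formal expression

$$t_a+\sum_{e\in E'}d_e+i,$$

where $a$ is a source that fires, $t_a$ is its firing time, $E'$ is a set of edges, and $i\in\{0,\dots,l\}$. There are at most $Z=l(l+1)2^l$ candidates per input. A candidate *belongs to* a neuron $v$ if $E'$ is a path from $a$ to $v$ and $i\le|E'|$. By induction along the graph, every pulse at $v$ starts and ends at values of candidates that belong to $v$. Every firing time of $v$ is therefore such a value.

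Differences of candidates are affine functions of the delays. Their signs, taken over all pairs of candidates for the same input and over all $m$ inputs, form at most $(2mZ^2+1)^l$ patterns. Fix one pattern. It determines the order of the candidates, including all coincidences.

The *description* of $v$ lists, for each input, the candidates belonging to $v$ at whose values $v$ fires. Suppose that the descriptions of all predecessors of $v$ are fixed. Together with the order of the candidates, they determine how many pulses of each incoming edge are active at each candidate time, and how many are active immediately before it.

Hence the values of $P_v-\theta_v$ at and immediately before the candidate times are at most $2mZ$ fixed linear functions of the $\Delta_v+1$ parameters of $v$, where $\Delta_v$ is its fan-in. Their signs determine the description of $v$. This leaves at most $(4mZ+1)^{\Delta_v+1}$ possibilities.

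We proceed in topological order and use $\sum_v(\Delta_v+1)\le2l$. The number of dichotomies is at most

$$(2mZ^2+1)^l\,(4mZ+1)^{2l}=(m2^l)^{O(l)}.$$

If all $2^m$ dichotomies occur, then $m=O(l^2+l\log m)$, and hence $m=O(l^2)$. □

**Proof of Theorem 3.1.** Every Boolean function of $k$ variables has a circuit with $O(2^k/k)$ gates (Lupanov, 1958). Take $k=\lfloor\log(\varepsilon s\log s)\rfloor$ for a small constant $\varepsilon>0$. Then $k\le n$, because $s\log s\le2^n$. For large $s$, every function of $x_1,\dots,x_k$ needs at most $s/2\le s-n$ gates. So the circuits of size at most $s$ compute $2^{\Omega(s\log s)}$ functions. One of them is the conjunction of all $n$ inputs, which requires at least $n$ edges. This proves b).

For a), suppose that $l$ edges suffice for each of these functions. Then $l\ge n$. There are $2^{O(l\log l)}$ architectures with at most $l$ edges. By Theorem 3.2 with $m=2^n\le2^l$, each of them computes $2^{O(l^2)}$ Boolean functions. Hence $l^2=\Omega(s\log s)$. □

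**Corollary 3.3**

a) *The number of edges that an SNN needs for the hardest Boolean function of $n$ variables is $\Theta(2^{n/2})$.*

b) *Assume the hypotheses of Theorem 3.1 and $n\le\sqrt{s\log s}$. The network of Corollary 2.2* a) *has VC-dimension $\Theta(s\log s)$, whether only its programmable delays or all its parameters are varied.*

**Proof.** For a), apply Corollary 2.2 a) with $s=O(2^n/n)$ and Theorem 3.1 with $s=\lfloor2^n/n\rfloor$. For b), the upper bound is Theorem 3.2. The lower bound holds because the network computes all functions of $x_1,\dots,x_k$, with $k$ as above. □

The class of circuits of size $s$ also has VC-dimension $\Theta(s\log s)$ in this range. The usual VC bounds on the number of training examples (Haussler, 1992) are therefore of the same order for the universal network as for the circuits that it replaces.

## 4 Networks with Low Firing Rates

The networks of Section 2 add up many overlapping pulses from one synapse. We now exclude this. Fix any number $G\ge2$. We call an SNN *slow* if, on every binary input, any two spikes of the same neuron are at least $G$ apart. None of the size bounds below depends on $G$, so $G$ may exceed any given recovery time. Delays are now allowed to be exponentially long.

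The operations of Lemma 2.6 a) have a slow implementation. Represent the integer $t$ by the time $Gt$, and replace each short connection by one edge with ordinary pulses of width 1. A shift by $d$ becomes a delay $Gd$. Pulses for different integers do not overlap, so the same weights and thresholds work. We use only these operations in the constructions of this section.

### 4.1 Circuits of Bounded Depth

**Theorem 4.1** *For $s\ge\max(n,2)$ there is an SNN with $O(n+\sqrt{s\log s}+D\log s)$ edges that is universal for the circuits with $n$ inputs, size at most $s$ and depth at most $D$. It is slow for each of the delay settings used.*

For $D=O(\sqrt{s/\log s})$ this is the bound of Corollary 2.2 a). The proof uses the following lemma. We write $[\cdot]$ for the truth value of a condition.

**Lemma 4.2** *Let $\Psi(z_0,\dots,z_{m-1},a)$ be a circuit of size $c$, and let $Qz$ be a quantifier prefix that binds all $z_r$, in any order. Let $p\le m$ and $\omega=\sum_{r<p}z_r2^r$. For numbers $\alpha_j,\beta_i\in\{0,\dots,2^p-1\}$ put*

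$$A(x)=\{\alpha_1,\dots,\alpha_q\}\cup\{\beta_i:x_i=1\}.$$

*Then $x\mapsto Qz\,\Psi(z,[\omega\in A(x)])$ is computed by a slow SNN with $O(n+q+c)$ edges. Each $\alpha_j$ determines one delay, and nothing else depends on the $\alpha_j$.*

**Proof.** The set $A=A(x)$ is a union of $n+q$ shifted trains of sources. Replace $A$ by $A\cup(A+2^r)$ for $r=p,\dots,m-1$. With $U=\{0,\dots,2^m-1\}$, the result is $\{t\in U:t\bmod2^p\in A(x)\}$. Lemma 2.7 now yields the set $B$ of those $t\in U$ whose digits $z$ satisfy $\Psi(z,[\omega\in A(x)])$.

Eliminate the quantifiers, starting with the innermost. For $\exists z_r$ replace $B$ by $B\cup(B+2^r)$. For $\forall z_r$ replace it by $B\cap(B+2^r)$.

The following invariant holds. If $t\in U$ has the digit 1 at all eliminated positions, then $t\in B$ exactly if its other digits satisfy the formula quantified so far. Indeed, if digit $r$ of $t$ is 1, then $t-2^r$ differs from $t$ only in that digit. At the end we take $B\cap\{2^m-1\}$ as the train of the output neuron. □

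**Proof of Theorem 4.1.** Compute each gate together with its negation. This gives a circuit of binary $\wedge$- and $\vee$-gates over the literals, with $O(s)$ nodes and depth at most $D'=2D+1$, whose output node is a gate. Name the nodes by numbers of $L=O(\log s)$ bits. The output gets the name 0, and the literals $\neg x_i$ and $x_i$ get the names $2i$ and $2i+1$.

The *record* of a gate $g$ is $(g,\rho)$, where $\rho$ lists its type and its two predecessors. A literal has a record of type $\vee$ that lists the literal itself as both predecessors.

Pack the records into $q=O(\sqrt{s\log s})$ numbers $\alpha_j$. Each consists of a leading digit 1 followed by $\lceil\sqrt{s/\log s}\,\rceil$ records. Repeat records to fill unused places. These numbers have $p=O(\sqrt{s\log s})$ digits, and $L,p,q$ can be chosen to depend only on $s$. Put $\beta_i=i$. Written with $p$ digits, $\beta_i$ has the leading digit 0.

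Consider the formula

$$\exists\rho_1\,\exists e_1\,\forall u_1\ \cdots\ \exists\rho_{D'}\,\exists e_{D'}\,\forall u_{D'}\ \forall j\ \exists\omega\quad\Psi ,$$

where $e_t,u_t$ are bits and $j$ has $\lceil\log(D'+1)\rceil$ digits. Put $g_1=0$. Let $g_{t+1}$ be one of the two predecessors listed in $\rho_t$. It is chosen by $e_t$ if the listed type is $\vee$, and by $u_t$ otherwise. The circuit $\Psi$, with its extra input $a=[\omega\in A(x)]$, tests the following.

- If $1\le j\le D'$: the number $\omega$ has the leading digit 1, one of its records is $(g_j,\rho_j)$, and $a=1$.
- For all other $j$, which include $j=0$: $\omega=\lfloor g_{D'+1}/2\rfloor$ and $a=g_{D'+1}\bmod2$.

This circuit has size $O(D'L+p)$ and does not depend on the simulated circuit.

The subformula $\forall j\,\exists\omega\,\Psi$ holds exactly if all $(g_t,\rho_t)$ are genuine records and the literal $g_{D'+1}$ is true. Suppose that the first $t-1$ records are genuine. Backward induction on $t$ shows that the part of the formula starting at $\exists\rho_t$ holds exactly if $g_t$ has the value 1. For $t=1$ this is the output of the circuit. Now apply Lemma 4.2. □

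These constructions do not depend on the rectangular shape. Let $\varphi\ge0$ be a pulse with bounded support in $[0,\infty)$. Assume that, for some $\theta>0$, the set $\{\varphi\ge\theta\}$ is an interval that contains its left endpoint $\kappa$. Take $G$ larger than every point of the support.

Since $A\cap B=A\setminus(A\setminus B)$ and $A\cup B=A\cup(B\setminus A)$, differences and disjoint unions suffice. For these operations each integer time contributes a copy of $\varphi$, of $-\varphi$, or nothing. With threshold $\theta$, every firing then has the same latency $\kappa$.

To compensate for the latency, put $\pi=0$ on the sources and number the other neurons $\pi=1,2,\dots$ in topological order. Add $(\pi(v)-\pi(u)-1)\kappa$ to the delay of each edge $(u,v)$. Neuron $v$ then represents $t$ by the time $Gt+\pi(v)\kappa$, and the network computes the same function.

### 4.2 Networks of Polynomial Size

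The class PSPACE/poly consists of the languages decidable in polynomial space with advice of polynomial length.

**Theorem 4.3** *A language is computed by a sequence of SNNs with polynomially many edges and arbitrary real parameters if and only if it belongs to* PSPACE/poly. *The same holds for slow SNNs with weights $\pm1$.*

**Proof.** ($\Leftarrow$) On inputs of length $n$, a language in PSPACE is described by a quantified Boolean formula $Qz\,\Psi_n(z,x)$ of polynomial size (Stockmeyer and Meyer, 1973). Advice can be substituted into this formula. Apply Lemma 4.2, with $q=0$ and $\beta_i=i$, to

$$\exists x'\ Qz\ \forall i\ \exists\omega\ \bigl(\Psi_n(z,x')\wedge(1\le i\le n\rightarrow(\omega=i\wedge a=x_i'))\bigr).$$

The second conjunct forces $x'=x$.

($\Rightarrow$) We use a standard fact (Schrijver, 1986, Chapter 10). A solvable finite system of linear equations and inequalities, strict or not, with $k$ variables and integer coefficients of $r$ bits has a rational solution of length polynomial in $k$ and $r$. The bound does not depend on the number of constraints.

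Take an SNN with $l$ edges, and apply the proof of Theorem 3.2 to the set of all binary inputs. The order of the candidates, together with $d_e\ge0$, is such a system for the delays, with coefficients of absolute value at most $l$. For each neuron, the signs that determine its description, together with $\theta_v>0$, are such a system for its weights and threshold, with coefficients of absolute value at most $Z$. Replace all parameters by short rational solutions. By induction along the graph no description changes, so the function is preserved. The resulting network is the advice.

All firing times are now multiples of $1/R$ in $[0,2l]$, for an integer $R$ of polynomial length. Neuron $v$ fires at such a time $t$ exactly if $P_v(t)\ge\theta_v>P_v(t-1/R)$. We compute both potentials by running through the incoming edges and the grid times, and testing recursively whether the predecessor fires. The recursion has depth at most $l$, and each level needs polynomial space. A last loop over the grid decides whether the output neuron ever fires. □

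If neurons are silenced after their first spike, the same replacement of parameters applies, and the network can be evaluated directly in polynomial time. Such networks of polynomial size therefore compute only languages in P/poly. This proves the remark on single firing in Section 1.3.

In the *consistency problem* for SNNs one is given a network with rational parameters in binary notation, a finite list of allowed values for each programmable delay, and labelled binary examples. The question is whether some allowed setting agrees with all examples. For a single neuron this problem is NP-complete (Maass and Schmitt, 1999).

**Corollary 4.4** *The consistency problem for SNNs is* PSPACE-*complete. It remains so for slow networks with one programmable delay that has two allowed values.*

**Proof.** All settings can be tried in polynomial space by the evaluation procedure above. For hardness, apply Lemma 4.2 to a closed quantified Boolean formula and give one positive example. In the last operation $B\cap\{T\}$ allow the two values $T=2^m-1$ and $T=2^{m+1}$. The second value never produces a spike, because all elements of $B$ are smaller. The first produces one exactly if the formula is true. □

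As the proof shows, this hardness is already present in evaluating the network.

## 5 Conclusions

For noise-free neurons that fire repeatedly, the quadratic VC-dimension found by Maass and Schmitt is fully available for computation. A fixed feedforward network with $l$ edges can be programmed, through its delays alone, to simulate every circuit of size up to order $l^2/\log l$ whose number of inputs is at most a small constant times $l$. Variable weights, thresholds and wiring improve on this by at most a constant factor in the worst case.

The saving in edges is paid for with precision and with spikes. At square-root size the time resolution is exponential, so this end of the trade-off is a statement about the model and not a proposal for hardware. Theorem 3.1 b) shows that this price cannot be avoided when only delays are programmed. With polynomial resolution the optimal size is linear, which is still a logarithmic factor below that of universal Boolean circuits.

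Two questions remain open. We do not know whether slow networks achieve the square-root bound for circuits of arbitrary depth. We also do not know whether, when each neuron fires only once, every circuit can be simulated with $O(n+s^{1-\varepsilon})$ edges for some $\varepsilon>0$.
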